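# Off-Policy Evaluation with Differentiable Function Approximators beyond Tangent Coverage: Minimax Rates and the Inefficiency of Fitted Q-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a differentiable, policy complete function class, the error of Fitted Q-Evaluation (FQE) depends on how well the data cover the tangent spaces at the true Q-functions. Zhang, Zhang, Ni and Wang (2022) proved this and stated a matching Cramér–Rao bound. We determine how far this dependence can be improved. Suppose that the class has $m$ bounded derivatives in its parameter, and that the coverage coefficient of a Bellman backup, as a function of the regression target, is at most $R\le\infty$ and blows up with order at most $q$. For a fixed horizon, the minimax error from $K$ episodes is $\min\{RK^{-1/2},K^{-m/(2(m+q))}\}$, up to a logarithmic factor. The lower bound holds for a single class with five parameters. For analytic classes with a nondegenerate parametrization, coverage at the reward function alone gives the rate $K^{-1/2}$. Finally, we show that the stated Cramér–Rao bound fails by a factor exponential in the horizon. On one four-state MDP with a quadratic class, FQE needs exponentially many episodes, while an unbiased estimator needs a constant number.

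## 1 Introduction

Off-Policy Evaluation (OPE) asks for the value of a target policy, given episodes collected by another policy. The standard method is FQE, which solves one regression per time step. Zhang et al. (2022) analyzed it for three times differentiable classes that are closed under the Bellman operator, a property called policy completeness. Their leading error term is governed by a $\chi^2$-divergence restricted to the tangent space at each true Q-function. They also stated that no unbiased estimator has a smaller variance than FQE.

We ask whether coverage at the true Q-functions is really needed. Completeness makes the regression well specified for *every* target in the class, and FQE uses only $H$ targets. The backup varies smoothly with the parameter of the target. In a curved class, the tangent space also moves from one backup to the next, and so does its coverage. A poorly covered backup can therefore be recovered from well covered neighbors. This cannot happen in a linear class, where all tangent spaces coincide.

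We make three contributions.

1. We find the minimax rate when coverage degenerates with order $q$ and the class has $m$ derivatives (Theorems 6.1 and 8.1). Without a uniform coverage bound, it is $K^{-m/(2(m+q))}$ up to a logarithm. This nonparametric rate is set by smoothness in the *parameter*. For three derivatives and first-order degeneracy it equals $K^{-3/8}$.
2. For analytic classes we prove a $K^{-1/2}$ bound that involves only the Gram matrix at the reward function (Theorem 6.2). It holds for every $K$, even if the Gram matrices at all other Q-functions are singular.
3. We disprove the Cramér–Rao bound of Zhang et al. (2022). In one fixed MDP, the asymptotic variance of FQE exceeds that of an unbiased estimator by a factor $\Omega(4^H)$ (Theorem 7.1).

## 2 Related Work

**OPE with Linear Function Approximation.** Duan and Wang (2020) proved nearly matching bounds in terms of the $\chi^2$-divergence restricted to the feature span. Hao et al. (2021) developed the asymptotic theory, and Amortila et al. (2026) unified the linear notions of coverage. Variance weighting is known to improve on plain FQE (Min et al., 2021; Xie et al., 2023). Our gap has a different cause, and such weights leave FQE unchanged in our example.

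**OPE with General Function Approximation.** The instance-dependent bounds of Yin et al. (2023) for differentiable classes assume coverage at every parameter. General analyses compare Bellman errors under the target and data distributions; see Jiang and Xie (2025). Li and Jiang (2026) obtain dimension-free bounds under realizability, with a coverage coefficient that reduces under completeness to that of the span of the class. Van der Laan et al. (2025) derive efficiency bounds when the Q-function is restricted. Section 8 shows that no guarantee valid under realizability alone can yield our rates. Wang et al. (2021) gave a different separation between realizability and completeness.

**Estimation under Degenerate Designs.** Rates that combine smoothness with a vanishing design appear in Gaïffas (2005) and Mou et al. (2023), where one interpolates across covariates. We interpolate across regression targets and need no geometry on the state space. Lee and Liao (2018) restore the parametric rate under a singular Jacobian by adding moment conditions, using the known form of the singularity.

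**Sources of the Techniques.** Fitting a model to all value functions in a class is value-aware model learning (Farahmand et al., 2017). Uehara and Sun (2022) study coverage relative to a given model class; our model class is defined by completeness alone. We also use the excess loss of Antos et al. (2008), a continuum of moment conditions (Carrasco and Florens, 2000), and a classical estimate for quotients of analytic functions (cf. Hörmander, 1962).

**Comparison of OPE Theories.** In Table 1, $R$ denotes the coverage coefficient of the respective work, and only the leading dependence on $R$ and $K$ is shown. We know of no earlier result that trades parameter smoothness for coverage.

| Work | Class | Coverage required | Error |
|---|---|---|---|
| Duan and Wang (2020) | linear | feature span | $RK^{-1/2}$ |
| Zhang et al. (2022) | $C^3$ | tangent space at every $Q_h$ | $RK^{-1/2}$ |
| Li and Jiang (2026) | general | span of the class | $RK^{-1/2}$ |
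| Theorems 6.1, 8.1 | $C^m$ | may degenerate with order $q$ | $\widetilde\Theta(\min\{RK^{-1/2},K^{-m/(2(m+q))}\})$ |
| Theorem 6.2 | analytic | tangent space at the reward | $K^{-1/2}$ |

*Table 1: Coverage requirements under completeness.*

## 3 Preliminaries

**Markov Decision Process.** We use the time-homogeneous model of Zhang et al. (2022), with horizon $H$, transition kernel $p$, reward function $r$ with values in $[0,1]$, initial distribution $\xi$ and target policy $\pi$. Write $x=(s,a)$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The Bellman operator is
$$(\mathcal Pf)(x)=r(x)+\mathbb E_{s'\sim p(\cdot|x)}f(s',\pi).$$
We have $Q_{H+1}=0$ and $Q_h=\mathcal PQ_{h+1}$, so $Q_H=r$. The value is $v(p)=\mathbb E_{s\sim\xi}Q_1(s,\pi)$, and $\mu_h$ is the law of $x_h$ under $\pi$.

**Off-Policy Evaluation.** We observe $K$ independent episodes of a behavior policy, which contain $N=KH$ transitions $(x_n,s_n')$. Their time-averaged state-action law is $\bar\mu$, with $L^2$ norm $\|\cdot\|_{\bar\mu}$. The learner knows $r$, $\pi$, $\xi$ and a class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$. A kernel is *complete* if its Bellman operator maps $\mathcal F$ into $\mathcal F$.

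**Fitted Q-Evaluation.** Define the targets and the loss
$$Y_n(\theta)=r(x_n)+f_\theta(s_n',\pi),\qquad L(g,\theta)=\frac1N\sum_{n=1}^N\big(g(x_n)-Y_n(\theta)\big)^2 .$$
FQE starts from $\hat\theta_{H+1}=0$, takes $\hat\theta_h\in\arg\min_{\alpha\in\Theta} L(f_\alpha,\hat\theta_{h+1})$, and returns $\mathbb E_{s\sim\xi}f_{\hat\theta_1}(s,\pi)$. With $Q_h=f_{\theta_h^*}$ and gradients written as columns, let
$$\Sigma_h=\mathbb E_{\bar\mu}\big[\nabla f_{\theta_h^*}\nabla f_{\theta_h^*}^\top\big],\qquad \nu_h=\mathbb E_{\mu_h}\nabla f_{\theta_h^*}.$$
Zhang et al. (2022, Theorem 6.1) show that $\sqrt K$ times the FQE error converges to $\mathcal N(0,\sigma^2)$. They bound $\sigma$ through the *tangent coefficients* $(\nu_h^\top\Sigma_h^{-1}\nu_h)^{1/2}$.

**Logged Chains.** Our examples are built from a Markov chain on a set $\mathcal I$ and a finite set of *logged* elements. States and actions both range over $\mathcal I$, and the reward, the class and the kernel depend only on the action. The target policy plays $a=s$, so it runs the chain. The behavior policy picks a uniformly random logged element at each step. The data are then $N$ independent pairs, each consisting of a logged element and its successor.

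## 4 Fitting All Targets Simultaneously

Both of our estimators select a complete kernel $\hat p$ and return $v(\hat p)$. Neither needs the behavior policy.

### 4.1 Least-Squares Form

**Algorithm 1.** For a complete kernel $p'$ with Bellman operator $\mathcal P'$, define
$$\mathcal E(p')=\sup_{\theta,\alpha\in\Theta}\big[L(\mathcal P'f_\theta,\theta)-L(f_\alpha,\theta)\big].$$
Choose $\hat p$ that minimizes $\mathcal E$ to within $1/K$.

The algorithm uses no information about $m$, $q$ or $R$.

### 4.2 Z-Estimator Form

In an analytic class, targets can also be evaluated at complex parameters. Let $\Theta_\rho=\{\theta\in\mathbb C^d:\operatorname{dist}(\theta,\Theta)<\rho\}$. Under the assumptions of Theorem 6.2, each complete kernel $p'$ defines a map $T'$ by $f_{T'\theta}=\mathcal P'f_\theta$. By Lemma B.1, all these maps extend holomorphically to a common neighborhood $\Theta_{\rho_0}$.

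**Algorithm 2.** Let $\psi=\nabla f_{\theta_H^*}$, which is known because $f_{\theta_H^*}=r$. Define
$$S_K(\alpha,\theta)=\frac1N\sum_{n=1}^N\psi(x_n)\big(f_\alpha(x_n)-Y_n(\theta)\big).$$
Choose a complete kernel $\hat p$ that minimizes $\sup_{\theta\in\Theta_{\rho_0}}\|S_K(T'\theta,\theta)\|$ to within $K^{-1/2}$.

Our bounds hold for any such choices. Searching over a countable dense family of Bellman maps makes the choices measurable.

## 5 Assumptions

Fix a constant $\kappa\ge1$.

**Assumption 5.1 (Compactness).** $\Theta$ is compact and convex, has nonempty interior, and lies in the ball of radius $\kappa$ about the origin. Moreover $0\in\Theta$ and $f_0=0$.

**Assumption 5.2 (Policy Completeness).** The true kernel $p$ is complete.

**Assumption 5.3 (Differentiability of Order $m$).** For each $x$, the map $\theta\mapsto f_\theta(x)$ is $C^m$, where $m\ge1$. Its derivatives of orders $0,\dots,m$ along unit directions are bounded by $\kappa$.

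To describe coverage, let $\chi(\theta)$ be the smallest number such that
$$\big|\mathbb E_{\mu_h}[g-\mathcal Pf_\theta]\big|\le\chi(\theta)\,\|g-\mathcal Pf_\theta\|_{\bar\mu}\qquad\text{for all }g\in\mathcal F,\ h\le H, \tag{5.1}$$
with $\chi(\theta)=\infty$ if there is none. Thus $\chi(\theta)^2-1$ is the restricted $\chi^2$-divergence for the chords of $\mathcal F$ through the backup $\mathcal Pf_\theta$, maximized over $h$. If $\theta_h^*$ is interior and $\Sigma_h$ is nonsingular, letting $g\to Q_h$ shows that $\chi(\theta_{h+1}^*)$ is at least the tangent coefficient at step $h$.

**Assumption 5.4 (Coverage of Order $q$).** Every $\theta\in\Theta$ lies on a segment $I\subset\Theta$ of length $1/\kappa$ such that, for all $\delta\in(0,1]$,
$$\operatorname{Leb}\{\vartheta\in I:\chi(\vartheta)>\kappa\delta^{-q}\}\le\delta .$$

Here Leb is outer Lebesgue measure on $I$. The assumption allows $\chi$ to grow like the inverse $q$-th power of the distance to a bad target. The true Q-functions may themselves be bad targets.

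Two further assumptions concern only the class.

**Assumption 5.5 (Analyticity).** Each map $\theta\mapsto f_\theta(x)$ extends holomorphically to $\Theta_{1/\kappa}$, with modulus at most $\kappa$.

**Assumption 5.6 (Nondegenerate Parametrization).** $\|f_\theta-f_{\theta'}\|_\infty\ge\|\theta-\theta'\|/\kappa$ for all $\theta,\theta'\in\Theta$.

The supremum norm runs over all state-action pairs, including those the data never visit.

**Notation.** The letters $c,C$ denote positive constants that may change between lines. They never depend on $K$, $H$, $R$ or the kernel.

## 6 Finite-Sample Error Upper Bounds

### 6.1 Differentiable Classes

Let $\epsilon_K=\sqrt{(\log K)/K}$.

**Theorem 6.1.** *Suppose that Assumptions 5.1–5.4 hold and that $\sup_\theta\chi(\theta)\le R$ for some $R\in[1,\infty]$. For every $K\ge2$, Algorithm 1 satisfies*
$$\mathbb E|v(\hat p)-v(p)|\le CH\min\big\{R\,\epsilon_K,\ \epsilon_K^{\,m/(m+q)}\big\}.$$
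*If Assumption 5.5 also holds, the error is at most $CH\epsilon_K(\log K)^{2q}$. The constant depends only on $d,\kappa,m,q$.*

**Proof outline.** Algorithm 1 fits every backup to accuracy $\epsilon_K$ on the data. Most targets in a window of length $\eta$ have coverage $O(\eta^{-q})$. Interpolating over the remaining targets costs $O(\eta^m)$, and we balance $\epsilon_K\eta^{-q}$ against $\eta^m$. Appendix A has the proof.

### 6.2 Analytic Classes

**Theorem 6.2 (Coverage at the Reward Suffices).** *Suppose that Assumptions 5.1, 5.2, 5.5 and 5.6 hold and that $\Sigma_H$ is nonsingular. For every $K\ge1$, Algorithm 2 satisfies*
$$\big(\mathbb E|v(\hat p)-v(p)|^2\big)^{1/2}\le\frac{CH}{(\det\Sigma_H)^{\gamma}\sqrt K},$$
*where $C$ and $\gamma$ depend only on $d$ and $\kappa$.*

**Proof outline.** The estimating equations bound the product of the error $\hat T-T$ and a holomorphic determinant. At $\theta=0$ this determinant equals $\det\Sigma_H$. Subharmonicity then lets us divide by it at a bounded cost, even at its zeros. Appendix B has the proof.

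**Remarks.** The bound does not involve $\Sigma_1,\dots,\Sigma_{H-1}$, and the population FQE equations need not have a unique root. There is also no burn-in, whereas the finite-sample bound of Zhang et al. (2022) requires $K$ to exceed an unspecified tightness constant.

## 7 FQE Does Not Attain the Cramér–Rao Bound

Consider the logged chain on $\{0,1,2,3\}$ with start $2$ and logged elements $\{1,3\}$. For $\theta=(y,z)\in\Theta=[0,5/4]^2$, define the class, the reward and a kernel $p^\circ$ as follows. All remaining probability goes to $0$.

| Element | $f_\theta$ | $r$ | Successors under $p^\circ$ |
|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ |
| $1$ | $y$ | $1/2$ | $1$ with probability $1/2$ |
| $2$ | $z$ | $1/2$ | $2$ with probability $1/4$ |
| $3$ | $1-(1-y)(1-z)$ | $3/4$ | $1$ and $3$, each with probability $1/8$ |

Nothing in this table depends on $H$ or $K$.

**Theorem 7.1.** *There are absolute constants $c,C,K_0$ such that the following hold for every $H\ge2$.*

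1. *The kernel $p^\circ$ is complete. Each $\theta_h^*$ is at distance at least $1/4$ from the boundary of $\Theta$, each $\Sigma_h$ is nonsingular, and $(\theta_h^*)_h$ is the unique root in $\Theta^H$ of the population first-order equations of FQE.*
2. *Under $p^\circ$, FQE has $\sigma^2\ge 3\cdot4^H/(64H)$. If $K_0\le K\le4^H/(100H)$, its error is at least $1/25$ with probability at least $c$.*
3. *For $K\ge K_0$, there is an estimator that, under every complete kernel, is unbiased and has variance at most $C/(KH)$.*

**Proof outline.** FQE learns $z$ through the product $(1-y)(1-z)$, and each Bellman step halves $1-y$. In contrast, completeness determines the unobserved row of the kernel as a fixed quadratic function of the two observed rows. Appendix C has the proof.

**Remarks.** By part 1, the instance meets the hypotheses of Theorem 8.1 of Zhang et al. (2022). Their requirement that the FQE iterates be interior holds with probability tending to one. That theorem asserts that $\sigma^2$ is a lower bound on the normalized variance of every unbiased estimator. Parts 2 and 3 contradict it by a factor $\Omega(4^H)$.

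Their argument computes the second moment of the influence function of FQE. A lower bound also requires this function to lie in the closed span of the scores of the model, which can fail when the class is curved. Our example does not contradict their normality, error or bootstrap theorems.

## 8 Information-Theoretic Lower Bound

Let $\mathcal M(q,R)$ be the set of complete kernels that satisfy Assumption 5.4 and $\sup_\theta\chi(\theta)\le R$.

**Theorem 8.1 (Minimax Lower Bound).** *For all integers $m,q\ge1$, there are constants $\kappa,R_0,c$ and a single choice of class, reward, policies and initial distribution with the following properties. The class has $d=5$ and satisfies Assumptions 5.1, 5.3 and 5.6, and $\det\Sigma_H=5^{-5}2^{-4q}$. For all $H\ge2$, $K\ge1$ and $R\in[R_0,\infty]$,*
$$\inf_{\hat v}\ \sup_{p\in\mathcal M(q,R)}\mathbb E_p|\hat v-v(p)|\ \ge\ c\min\big\{RN^{-1/2},\ N^{-m/(2(m+q))}\big\}.$$

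**Proof outline.** The data see an unknown complex parameter only after multiplication by a factor that nearly vanishes. A tiny change in one logged transition probability, divided by this factor, produces a narrow bump in the Bellman map. We make the bump as tall as $m$ bounded derivatives allow. Appendix D has the proof.

**Remarks.** For fixed $H$, Theorems 6.1 and 8.1 match up to a logarithm. The familiar rate $RK^{-1/2}$ is minimax once $K\gtrsim R^{2(m+q)/q}$. Below that size, the error depends on $m$ and $q$ and no longer on $R$. For $m=3$ and $q=1$, the transition is at $K\asymp R^8$. Theorem 8.1 also shows that no finite order of differentiability can replace analyticity in Theorem 6.2.

Completeness cannot be weakened either. Call a kernel *realizable* if all its Q-functions lie in $\mathcal F$.

**Proposition 8.2.** *For each integer $q\ge1$, there is a logged chain on eight elements with a polynomial class, and there are complete kernels $p_\tau$, $\tau\in[0,1/4]$, that satisfy the hypotheses of Theorem 6.2 with the same $\kappa$ and $\Sigma_H$. For all $\tau$, $K$ and $H\ge2$, there is a realizable kernel $p'$ such that every estimator satisfies*
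$$\max_{p\in\{p_\tau,p'\}}\mathbb E_p|\hat v-v(p)|\ge c\min\{1,\tau^{-q}N^{-1/2}\}.$$

At $\tau=0$, a member of $\mathcal F$ agrees with $Q_1$ on the data and gives a different value. The tangent, span and Bellman-error coverage coefficients are then all infinite. Algorithm 2 still converges at the rate $K^{-1/2}$.

## 9 Summary and Future Work

Under policy completeness, smoothness in the parameter can replace coverage at the true Q-functions. We determined the minimax exponent of this exchange and showed that FQE can lose an exponential factor by ignoring it.

Our estimators search over complete kernels, and we make no claim about their computational cost. They use exact completeness, and their constants may grow exponentially with $d$. The optimal dependence on $d$ and $H$, the logarithmic factor, and the effect of approximate completeness remain open.

## A Proof of Theorem 6.1

### A.1 Error Decomposition

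Let $\hat{\mathcal P}$ and $\hat Q_h$ be the Bellman operator and the Q-functions of a complete kernel $\hat p$. Since $0\in\mathcal F$, every $\hat Q_h$ lies in $\mathcal F$. For $h<H$,
$$\mathbb E_{\mu_h}[\hat Q_h-Q_h]=\mathbb E_{\mu_h}[\hat{\mathcal P}\hat Q_{h+1}-\mathcal P\hat Q_{h+1}]+\mathbb E_{\mu_{h+1}}[\hat Q_{h+1}-Q_{h+1}],$$
and $\hat Q_H=Q_H$. Summing over $h$ gives
$$|v(\hat p)-v(p)|\le\sum_{h=1}^H\sup_{\theta\in\Theta}|\varphi_h(\theta)|,\qquad \varphi_h(\theta):=\mathbb E_{\mu_h}[\hat{\mathcal P}f_\theta-\mathcal Pf_\theta]. \tag{A.1}$$

### A.2 Uniform Regression Bound

**Lemma A.1.** *With probability at least $1-1/K$, Algorithm 1 satisfies $\sup_\theta\|\hat{\mathcal P}f_\theta-\mathcal Pf_\theta\|_{\bar\mu}\le C\epsilon_K$.*

*Proof.* Fix $\alpha,\theta$ and put $g=f_\alpha-\mathcal Pf_\theta$. The difference $L(f_\alpha,\theta)-L(\mathcal Pf_\theta,\theta)$ is an average of $K$ independent copies of
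$$W=\frac1H\sum_{j=1}^Hg(x_j)\big[g(x_j)+2\mathcal Pf_\theta(x_j)-2Y_j(\theta)\big].$$
Since $\mathbb E[Y_j(\theta)\mid x_j]=\mathcal Pf_\theta(x_j)$, we have $\mathbb EW=\|g\|_{\bar\mu}^2$. The bracket is bounded, so $|W|\le C$, and Jensen's inequality gives $\mathbb EW^2\le C\|g\|^2_{\bar\mu}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$ the average differs from its mean by at most $\frac12\|g\|_{\bar\mu}^2+Cu/K$.

Take a union bound over a $1/K$-net of $\Theta^2$ with at most $(CK)^{2d}$ points. All quantities involved are $C$-Lipschitz in $(\alpha,\theta)$. Hence, with probability at least $1-1/K$, for all $\alpha,\theta$,
$$L(f_\alpha,\theta)-L(\mathcal Pf_\theta,\theta)\ge\tfrac12\|f_\alpha-\mathcal Pf_\theta\|_{\bar\mu}^2-C\epsilon_K^2. \tag{A.2}$$
On this event $\mathcal E(p)\le C\epsilon_K^2$, so $\mathcal E(\hat p)\le C\epsilon_K^2$. Because $\mathcal Pf_\theta\in\mathcal F$, it follows that $L(\hat{\mathcal P}f_\theta,\theta)-L(\mathcal Pf_\theta,\theta)\le C\epsilon_K^2$ for every $\theta$. Now apply (A.2) with $f_\alpha=\hat{\mathcal P}f_\theta$. ∎

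### A.3 Interpolation

**Lemma A.2.** *Let $\varphi$ be $C^k$ on an interval of length $\eta$, with $|\varphi^{(k)}|\le A$. Suppose that $|\varphi|\le b$ outside a set of outer measure less than $\eta/(4k^2)$. Then $\sup|\varphi|\le2b+3A\eta^k/k!$.*

*Proof.* A Taylor polynomial $P$ of degree $k-1$ satisfies $|\varphi-P|\le e:=A\eta^k/k!$. Markov's inequality for polynomials gives $\|P'\|_\infty\le2k^2\|P\|_\infty/\eta$. Thus $|P|\ge\|P\|_\infty/2$ on a subinterval of length $\eta/(4k^2)$ adjacent to a maximizer of $|P|$. This subinterval contains a point where $|\varphi|\le b$. Therefore $\|P\|_\infty\le2(b+e)$, and $\sup|\varphi|\le2b+3e$. ∎

### A.4 Completion of the Proof

Both $v(\hat p)$ and $v(p)$ are bounded by $\kappa$, so the failure event of Lemma A.1 contributes at most $2\kappa/K$. Outside that event, (5.1) gives $|\varphi_h(\theta)|\le C\epsilon_K\chi(\theta)$. With (A.1), this proves the bound $CHR\epsilon_K$.

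The function $\varphi_h$ is a difference of integrals of $f_\theta$ against two probability measures. Its $m$-th directional derivatives are therefore at most $2\kappa$. Fix $\theta$, and take a subsegment of length $\eta\le1/\kappa$ that contains $\theta$ inside the segment from Assumption 5.4. Using that assumption with $\delta=\eta/(5m^2)$, Lemma A.2 gives
$$|\varphi_h(\theta)|\le C\epsilon_K\eta^{-q}+C\eta^m .$$
The choice $\eta=\epsilon_K^{1/(m+q)}/\kappa$ proves the bound $CH\epsilon_K^{m/(m+q)}$.

Under Assumption 5.5, Cauchy's estimates bound the $k$-th directional derivative of $\varphi_h$ by $2\kappa^{k+1}k!$ for every $k$. With $\eta=1/(2\kappa)$, the same argument gives $|\varphi_h(\theta)|\le C\epsilon_Kk^{2q}+6\kappa2^{-k}$, with $C$ independent of $k$. Take $k=\lceil\log_2K\rceil$. ∎

## B Proof of Theorem 6.2

In this appendix $\rho=1/\kappa$, and all constants depend only on $d$ and $\kappa$. Balls are taken in complex space. By Cauchy's estimates, the first two derivatives of $f_\theta(x)$ and of $\mathcal P'f_\theta(x)$ are bounded by $C$ on $\Theta_{\rho/2}$, for every $x$ and every kernel $p'$.

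### B.1 Holomorphic Extension of the Bellman Map

**Lemma B.1.** *There is $\rho_0\in(0,\rho/4]$, depending only on $d$ and $\kappa$, such that the map $T'$ of every complete kernel extends to a holomorphic map $\Theta_{\rho_0}\to\Theta_{\rho/4}$.*

*Proof.* By Assumption 5.6, $T'$ is well defined on $\Theta$, and
$$\|T'\theta-T'\theta'\|\le\kappa\|f_\theta-f_{\theta'}\|_\infty\le C\|\theta-\theta'\|.$$
Differentiating Assumption 5.6 gives $\sup_x|u^\top\nabla f_\alpha(x)|\ge1/\kappa$ for real unit vectors $u$ and interior points $\alpha$. By continuity, this holds for all $\alpha\in\Theta$.

Fix $\theta_0\in\Theta$ and put $\alpha_0=T'\theta_0$. Choose $x^1,\dots,x^d$ successively. At step $i$, take a real unit vector $u$ orthogonal to the gradients already chosen, and pick $x^i$ with $|u^\top\nabla f_{\alpha_0}(x^i)|\ge1/(2\kappa)$. Then the map $\Lambda(\alpha)=(f_\alpha(x^i))_{i\le d}$ has $|\det D\Lambda(\alpha_0)|\ge(2\kappa)^{-d}$. Its derivative is bounded, so $\|D\Lambda(\alpha_0)^{-1}\|\le C$.

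For a constant $c_1\le\rho/4$, we have $\|D\Lambda(\alpha_0)^{-1}D\Lambda-I\|\le1/2$ on $B(\alpha_0,c_1)$. By the inverse function theorem, $\Lambda$ maps this ball biholomorphically onto a set containing $B(\Lambda(\alpha_0),c_2)$, for a constant $c_2$. If $\rho_0$ is a small enough constant, the map
$$\theta\mapsto\Lambda^{-1}\big((\mathcal P'f_\theta(x^i))_{i\le d}\big)$$
is holomorphic on $B(\theta_0,\rho_0)$, with values in $B(\alpha_0,c_1)$. After shrinking $\rho_0$, the Lipschitz bound puts $T'\theta$ in $B(\alpha_0,c_1)$ for $\theta\in\Theta\cap B(\theta_0,\rho_0)$. The map therefore agrees with $T'$ there.

If two such balls meet, their intersection is convex and contains the midpoint of their centers. It then contains a nonempty real open subset of $\Theta$. The two extensions agree by the identity theorem, so the local extensions patch together. ∎

### B.2 Division by a Holomorphic Function

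**Lemma B.2.** *Let $J,G$ be holomorphic functions on $\Theta_{\rho_0}$ with $|J|\le1$, $J(0)\ne0$ and $|JG|\le b$. Then $|G|\le b|J(0)|^{-\gamma}$ on $\Theta$, where $\gamma$ depends only on $\rho_0/\kappa$.*

*Proof.* Fix $\theta\in\Theta$ with $G(\theta)\neq 0$. Let $U=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho_0/\kappa\}$, so that $\zeta\theta\in\Theta_{\rho_0}$ for $\zeta\in U$. Take a conformal map $w$ from the unit disc onto $U$ with $w(0)=0$, and let $a=w^{-1}(1)$. Regard $J$ and $G$ as functions on the disc through $\zeta\mapsto w(\zeta)\theta$.

Consider the circle of radius $\varrho=(1+|a|)/2$. Its harmonic measures at $a$ and $0$ satisfy $\omega_a\le\gamma\omega_0$, where $\gamma=(\varrho+|a|)/(\varrho-|a|)$. Both $\log|G|$ and $\log|J|$ are subharmonic, and $\log(1/|J|)\ge0$. Hence
$$\log|G(a)|\le\log b+\int\log\frac1{|J|}\,d\omega_a\le\log b+\gamma\int\log\frac1{|J|}\,d\omega_0\le\log b+\gamma\log\frac1{|J(0)|}.\qquad∎$$

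### B.3 Completion of the Proof

Let $T$ and $\hat T$ be the maps of $p$ and $\hat p$, and let $\Phi(\alpha)=\mathbb E_{\bar\mu}[\psi f_\alpha]$. For real $\theta\in\Theta$,
$$S(\alpha,\theta):=\mathbb ES_K(\alpha,\theta)=\Phi(\alpha)-\Phi(T\theta).$$
The identity theorem extends this to $\theta\in\Theta_{\rho_0}$.

Let $\Delta$ be the supremum of $\|S_K-S\|$ over $\Theta_{\rho/4}^2$. The mean value inequality on balls of radius $\rho/4$ gives
$$\Delta^2\le C\int_{\Theta_{\rho/2}^2}\|S_K-S\|^2 .$$
At each point, $S_K$ is an average of $K$ independent bounded vectors. Therefore $\mathbb E\Delta^2\le C/K$.

Since $S(T\theta,\theta)=0$, the true kernel has objective value at most $\Delta$ in Algorithm 2. It follows that
$$\sup_{\theta\in\Theta_{\rho_0}}\|\Phi(\hat T\theta)-\Phi(T\theta)\|\le2\Delta+K^{-1/2}. \tag{B.1}$$
Put $G=\hat T-T$ and
$$A(\theta)=\int_0^1D\Phi\big(T\theta+tG(\theta)\big)\,dt .$$
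The set $\Theta_{\rho/4}$ is convex, so $A$ is holomorphic and bounded by $C$ on $\Theta_{\rho_0}$. Also $AG=\Phi\circ\hat T-\Phi\circ T$. Multiplying by the adjugate of $A$ and using (B.1), we obtain
$$\|(\det A)\,G\|\le C(\Delta+K^{-1/2})\qquad\text{on }\Theta_{\rho_0}.$$

Every Bellman operator sends $0$ to $r$. Hence $\hat T(0)=T(0)=\theta_H^*$, and $A(0)=D\Phi(\theta_H^*)=\Sigma_H$. Apply Lemma B.2 to $J=(\det A)/C$ and to each coordinate of $G$. This gives
$$\sup_\Theta\|G\|\le C(\det\Sigma_H)^{-\gamma}(\Delta+K^{-1/2}).$$
Since $|\varphi_h(\theta)|\le C\|G(\theta)\|$, the theorem follows from (A.1) and $\mathbb E\Delta^2\le C/K$. ∎

## C Proof of Theorem 7.1

### C.1 Verification of the Assumptions

Under $p^\circ$, the Bellman map is $T(y,z)=(\frac12+\frac y2,\frac12+\frac z4)$, which preserves $\Theta$. At element $3$, this is the identity
$$1-\Big(\frac12-\frac y2\Big)\Big(\frac12-\frac z4\Big)=\frac34+\frac18f_\theta(1)+\frac18f_\theta(3).$$
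After $n\ge1$ backups from $0$, the parameter is $y_n=1-2^{-n}$, $z_n=\frac23(1-4^{-n})$. It lies at distance at least $1/4$ from the boundary. The gradients at the logged elements are $(1,0)$ and $(1-z,1-y)$, so every $\Sigma_h$ is nonsingular. The Jacobian of the population equations is block triangular, with diagonal blocks proportional to the $\Sigma_h$, and is thus nonsingular too.

For uniqueness, suppose inductively that $\theta_{h+1}=\theta_{h+1}^*$. Write $\theta_h=(y,z)$ and $d_i=f_{\theta_h}(i)-Q_h(i)$. The population equations are
$$d_1+(1-z)d_3=0,\qquad(1-y)d_3=0.$$
If $y\ne1$, then $d_1=d_3=0$, and so $\theta_h=\theta_h^*$. If $y=1$, then $d_1>0$ and $0\le d_3\le d_1/2$. This contradicts the first equation, because $1-z\ge-1/4$.

### C.2 The Error of FQE

Let $\hat\alpha$, $\hat\omega_1$ and $\hat\omega_3$ be the empirical conditional frequencies of the transitions $1\to1$, $3\to1$ and $3\to3$. Put $e_1=\frac12-\hat\alpha$ and $e_3=\frac14-\hat\omega_1-\hat\omega_3$. Write the FQE parameter after $n$ regressions as $(1-u_n,1-\varrho_n)$, so $u_0=\varrho_0=1$. Fitting the mean targets at both logged elements exactly means
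$$u_{n+1}=e_1+\hat\alpha u_n,\qquad u_{n+1}\varrho_{n+1}=e_3+(\hat\omega_1+\hat\omega_3\varrho_n)u_n. \tag{C.1}$$
If the solution has $u_{n+1}>0$ and gives a point of $\Theta$, it is the unique minimizer. This remains true for any positive regression weights on the two elements. FQE outputs $\hat v=1-\varrho_H$.

**Asymptotic variance.** Near the true frequencies, (C.1) applies and $\hat v$ is a smooth function of them. Let $g(j)=\partial\hat v/\partial\hat\omega_j$ at the truth for $j=1,3$, and let $g(0)=0$. The fitted value $F_n=1-u_n\varrho_n$ at element $3$ satisfies
$$F_{n+1}=\tfrac34+\hat\omega_1(1-u_n)+\hat\omega_3F_n .$$
Hence $\partial F_H/\partial\hat\omega_1\ge y_{H-1}\ge1/2$. Since $\hat v=1-(1-F_H)/u_H$ and $u_H=2^{-H}$ at the truth, $g(1)\ge2^{H-1}$.

The two empirical rows are asymptotically independent, and each uses a fraction $1/2$ of the $N$ samples. The delta method gives
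$$H\sigma^2\ge2\operatorname{Var}_{j\sim p^\circ(\cdot|3)}g(j)\ge2\cdot\frac34\cdot\frac18\,\big(g(1)-g(0)\big)^2\ge\frac3{64}\,4^H .$$

**Finite samples.** The law of $\sqrt N(e_1,e_3)$ depends only on $N$ and converges to a nondegenerate Gaussian. So for $N\ge K_0$, with probability at least $c$, both elements are observed and
$$e_1\ge N^{-1/2},\qquad0\le e_3\le e_1/100 .$$
On this event $\hat\alpha<1/2$ and $u_1=1/2$, so
$$0\le u_n-u_{n+1}=\hat\alpha^n/2\le2^{-n-1}.$$
Also $u_{n+1}\ge e_1$, and $u_{n+1}=u_n/2+e_1(1-u_n)\ge u_n/2$. Since $\hat\omega_1+\hat\omega_3\le1/4$, induction in (C.1) gives
$$0\le\varrho_{n+1}\le\frac1{100}+\frac{u_n}{4u_{n+1}}<1 .$$
Thus FQE follows (C.1) at every step.

If $N\le4^H/100$, then $u_{H-1}/u_H\le1+2^{-H}\sqrt N\le1.1$, and so $\varrho_H\le0.285$. The true value satisfies $1-z_H\ge1/3$. The error therefore exceeds $1/25$.

### C.3 The Unbiased Estimator

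The three components of $\phi=(y,z,y+z-yz)$ are linearly independent polynomials. Consequently every complete kernel depends only on the action and sends $0$ to $0$. Let $\alpha,\beta,\omega\in\mathbb R^3$ be its rows at elements $1,2,3$, restricted to the successors $1,2,3$. Put $A=\alpha^\top\phi$, $B=\beta^\top\phi$ and $\Omega=\omega^\top\phi$.

The Bellman map is $(\frac12+A,\frac12+B)$. Completeness at element $3$ is the polynomial identity
$$\Omega=\tfrac12(A+B)-AB. \tag{C.2}$$
At $\theta=(1,1)$, the values of $A,B,\Omega$ are the row sums. The first two are at most $3/4$, because the Bellman map takes values in $\Theta$. By (C.2), the third is at most $3/8$.

Identity (C.2) also gives
$$B-4A^2B=(2\Omega-A)(1+2A).$$
Every monomial of $A^2B$ has degree at least three, so it is divisible by $y^2$ or $z^2$. Thus $B$ is obtained from the right side by deleting all monomials divisible by $y^2$ or $z^2$. In particular $\beta=\Gamma(w)$ for every complete kernel, where $w=(\alpha,\omega)$ and $\Gamma$ is one fixed quadratic map.

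Let $P(w)$ be the matrix with rows $\alpha,\Gamma(w),\omega$. The value $V(w)$ is the second coordinate of $\sum_{n<H}P(w)^nr$. It is a polynomial in $w$ of degree at most $\ell=2H-2$. On a complex polydisc of absolute radius about the true $w$, the absolute row sums of $P$ are at most $7/8$, so $|V|\le8$ there.

For each transition, let
$$W_n=\big(2\cdot\mathbf 1\{a_n=i,\ s'_n=j\}\big)_{i\in\{1,3\},\,j\in\{1,2,3\}} .$$
These vectors are independent and bounded, with mean $w$. Let $\widetilde V$ be the symmetric multi-affine function of $\ell$ arguments whose diagonal is $V$. Our estimator $U$ is the average of $\widetilde V$ over all $\ell$-element subsets of $W_1,\dots,W_N$. It is a U-statistic (Hoeffding, 1948), and it is unbiased for $V(w)$. Expanding about $w$ gives
$$U-V(w)=\sum_{k=1}^{\ell}\binom Nk^{-1}\sum_{|S|=k}\frac{D^kV(w)}{k!}\big[(W_n-w)_{n\in S}\big].$$
Terms with different sets $S$ are uncorrelated. By Cauchy's estimates, the square of each inner term is at most $C_1^k$ for an absolute constant $C_1$. Using $\binom Nk\ge(N/k)^k$ and $k/N\le2/K$, we get
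$$\operatorname{Var}U\le\sum_{k=1}^\ell\Big(\frac{C_1k}N\Big)^k\le\frac{C_1}N\sum_{k\ge1}k\Big(\frac{2C_1}K\Big)^{k-1}\le\frac{4C_1}{N}$$
whenever $K\ge\max\{2,4C_1\}$. ∎

## D Proof of the Information-Theoretic Lower Bounds

In this appendix, constants depend only on $m$ and $q$. We use Le Cam's two-point bound: if two data laws have Kullback–Leibler divergence at most $1/2$ and their values differ by $\Delta$, then every estimator has expected error at least $\Delta/4$ under one of them. We also use $\mathrm{KL}(\mathrm{Ber}(\frac12+e)\,\|\,\mathrm{Ber}(\frac12))\le4e^2$.

### D.1 Construction

Let $\theta=(t,y_1,y_2,z_1,z_2)\in\Theta=[-1,1]^5$, with $y=(y_1,y_2)$ and $z=z_1+iz_2$. Write $[w]_1$ and $[w]_2$ for the real and imaginary parts of $w$. For $\tau\in(0,1/4]$, define
$$M(y)=\big(y_2+i(y_1-\tfrac12)\big)^q,\qquad X_\tau(t)=\frac{\tau^{m+q}\,t}{M(t,4\tau t)} .$$
Considering the cases $t\ge1/4$ and $t<1/4$ separately, we find
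$$|M(t,4\tau t)|\ge\max\{\tau,|t-\tfrac12|\}^q. \tag{D.1}$$
The denominator of $X_\tau$ is the $q$-th power of an affine function whose slope has modulus at most $2$. Hence
$$|X_\tau|\le\tau^m,\qquad|X_\tau^{(k)}|\le C\tau^{m-k}\le C\quad(k\le m),\qquad X_\tau(\tfrac12)=2^{-q-1}\tau^m. \tag{D.2}$$

The table defines a logged chain, the class, and kernels $p_{\tau,\lambda}$ for $\lambda\in[0,1]$. Here $j\in\{1,2\}$, there is an element $u_{j,\tau'}$ for every $\tau'\in(0,1/4]$, and all remaining probability goes to $0$.

| Element | $f_\theta$ | Successors under $p_{\tau,\lambda}$ | Logged |
|---|---|---|---|
| $0$ | $0$ | $0$ | no |
| $u$ | $t$ | $0$ | yes |
| $u_{j,\tau'}$ | $t+[X_{\tau'}(t)]_j$ | $0$ | no |
| $b_1$ | $y_1$ | $u$ | yes |
| $b_2$ | $y_2$ | $u$ with probability $4\tau$ | yes |
| $o_1$ | $y_1/2+[M(y)z]_1$ | $u$ with probability $\frac12+\lambda\tau^{m+q}$ | yes |
| $o_2$ | $y_1/2+[M(y)z]_2$ | $u$ with probability $\frac12$ | yes |
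| $g_j$ | $y_1+z_j$ | $u_{j,\tau}$ with probability $\lambda$, otherwise $u$ | no |

The start is $g_1$. The reward is $r=f_{(1/2,0,0,0,0)}$, which takes values in $[0,1]$. Only the kernel depends on $(\tau,\lambda)$.

Assumption 5.1 is clear, and Assumption 5.3 follows from (D.2). Assumption 5.6 follows by evaluating at $u,b_1,b_2,g_1,g_2$. The Jacobian of the five logged values has determinant $|M(y)|^2$, so $\det\Sigma_H=5^{-5}|M(0)|^4=5^{-5}2^{-4q}$.

### D.2 Completeness and Coverage

We claim that $\mathcal Pf_\theta=f_{T\theta}$, where $T\theta$ has coordinates
$$t'=\tfrac12,\qquad y'=(t,4\tau t),\qquad z'=\lambda X_\tau(t).$$
This point lies in $\Theta$. At $o_1$ and $o_2$, the claim follows from $M(y')z'=\lambda\tau^{m+q}t$. At the other elements it can be read off the table. So every $p_{\tau,\lambda}$ is complete, and for $H\ge2$,
$$v(p_{\tau,\lambda})=\tfrac12+2^{-q-1}\lambda\tau^m. \tag{D.3}$$

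Let $\tilde\theta\in\Theta$ and $D=\|f_{\tilde\theta}-f_{T\theta}\|_{\bar\mu}$. Each logged value differs by at most $\sqrt5D$, so
$$|\tilde t-t'|+\|\tilde y-y'\|+|M(\tilde y)\tilde z-M(y')z'|\le CD .$$
The function $M$ is Lipschitz on $[-1,1]^2$, and
$$M(y')(\tilde z-z')=\big[M(\tilde y)\tilde z-M(y')z'\big]-\big[M(\tilde y)-M(y')\big]\tilde z .$$
Hence $|M(y')|\,|\tilde z-z'|\le CD$. Since $M$ is bounded and the class is Lipschitz in $\theta$, we get $\|f_{\tilde\theta}-f_{T\theta}\|_\infty\le C_0D/|M(y')|$ for a constant $C_0\geq1$. By (D.1),
$$\chi(\theta)\le C_0\min\{\tau^{-q},\ |t-\tfrac12|^{-q}\}.$$
For $\kappa\ge2^qC_0$, Assumption 5.4 therefore holds with segments in the $t$ direction. Thus $p_{\tau,\lambda}\in\mathcal M(q,R)$ whenever $C_0\tau^{-q}\le R$.

### D.3 Completion of the Proof of Theorem 8.1

Let $R_0=4^qC_0$, and choose
$$\tau=\max\Big\{\tfrac14N^{-1/(2(m+q))},\ (C_0/R)^{1/q}\Big\}\le\tfrac14,\qquad\lambda=(4\tau)^{-(m+q)}N^{-1/2}\le1 .$$
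Both $p_{\tau,0}$ and $p_{\tau,\lambda}$ lie in $\mathcal M(q,R)$. Among the logged elements they differ only at $o_1$. The divergence between their data laws is thus at most $\frac45N\lambda^2\tau^{2(m+q)}\le\frac12$. By (D.3), their values differ by
$$2^{-q-1}4^{-(m+q)}\,\tau^{-q}N^{-1/2}\ \ge\ c\min\big\{N^{-m/(2(m+q))},\ RN^{-1/2}\big\}.$$
Le Cam's bound completes the proof. ∎

### D.4 Proof of Proposition 8.2

Delete the elements $u_{j,\tau'}$. Eight elements remain, the class is polynomial, and Assumption 5.6 and $\Sigma_H$ are unchanged. Let $p_\tau=p_{\tau,0}$, which is defined and complete for $\tau=0$ as well.

Set $\delta=\frac12\min\{1,(2\tau)^{-q}N^{-1/2}\}$. Obtain $p'$ from $p_\tau$ by moving probability from the successor $u$ to the successor $0$: an amount $\delta$ at $g_1$, and an amount $\delta(2\tau)^q$ at $o_1$. Under $p'$ we have $Q_H=r$. For $h<H$, the table shows that $Q_h=f_\theta$ with
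$$t=\tfrac12,\qquad y=(\tfrac12,2\tau),\qquad z=-\delta/2 .$$
So $p'$ is realizable, and its value differs from that of $p_\tau$ by $\delta/2$. The divergence between the data laws is at most $\frac45N\delta^2(2\tau)^{2q}\le\frac15$. Le Cam's bound gives the claim. ∎
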